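\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\bm x}
\newcommand{\by}{\bm y}
\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}
\newcommand{\bC}{\bm C}
\newcommand{\bU}{\bm U}
\newcommand{\bH}{\bm H}
\newcommand{\bW}{\bm W}
\newcommand{\bJ}{\bm J}
\newcommand{\bI}{\bm I}
\newcommand{\oX}{\overline{\bm X}}
\newcommand{\ox}{\overline{\bm x}}
\newcommand{\gF}{\nabla\bm F}
\newcommand{\gf}{\nabla\bm f}
\allowdisplaybreaks

\begin{document}

\title{A Short Proof That Local Updates Save Communication in Decentralized Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Li and Sun showed that Decentralized Gradient Tracking (DGT) with $K$ additional local updates needs
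$\tilde{\mathcal O}\big(\frac{L}{\mu(K+1)}+\frac{\delta+\mu}{\mu(1-\rho)}+\frac{\rho}{(1-\rho)^2}\cdot\frac{L+\delta}{\mu}\big)$
communication rounds to minimize an $L$-smooth, $\mu$-strongly convex average loss. Here $\rho$ is the mixing rate of the network and $\delta$ bounds the second-order heterogeneity. We give a short, self-contained proof of this theorem. One potential function decreases at every local update and does not increase at a communication, and the theorem follows by telescoping. No bound on the client drift and no system of coupled recursions is needed. The same proof gives their extension to weakly convex losses under the Polyak--\L ojasiewicz (PL) condition, with explicit constants and arbitrary initial points.
\end{abstract}

\section{Introduction}
Suppose that $m$ agents, each able to exchange messages only with its neighbors in a graph, wish to solve
\begin{equation}\label{problem}
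\min_{\bx\in\mathbb R^d}\ \Big\{f(\bx):=\frac1m\sum_{i=1}^m f_i(\bx)\Big\},
\end{equation}
where only agent $i$ can evaluate $\nabla f_i$. Gradient tracking \cite{xu,next,diging} solves \eqref{problem} exactly with a constant step size. Since messages often cost more than gradients, it is natural to take several gradient steps between two exchanges. The resulting method is called local DGT \cite{nguyen,huang}.

Wu, Li and Sun \cite[Theorem~1]{wls} proved that these extra steps pay off when the local losses have similar curvature and the network mixes quickly. Their theorem asks for strong convexity of the average only, so the $f_i$s may be nonconvex. Its proof follows five quantities from round to round: the optimality gap, the gradient norms, the client drift, the consensus error and the tracking error. Six lemmas relate them, and the resulting recursions are unrolled, weighted and substituted into one another. This leads us to ask:
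\begin{center}
\emph{Can the benefit of local updates be read off from one local step and one communication step?}
\end{center}
We show that it can.

\subsection{Summary of contributions}
We treat local DGT as inexact gradient descent on $f$, run by every agent, and control the inexactness by a single number.\\[1ex]
\noindent$\bullet$ We reprove the main theorem of \cite{wls} (Theorem~\ref{th1}) from two short lemmas, each about a single step of the algorithm. The tools are the triangle inequality, Young's inequality and the quadratic bounds on $f$ given by the assumptions.\\[1ex]
\noindent$\bullet$ The same lemmas prove the PL version \cite[Theorem~2]{wls} (Theorem~\ref{th2}). Both results hold for every $K\ge0$, every step size below an explicit threshold and arbitrary initial points. The mixing matrix need not be symmetric or nonnegative.

\subsection{Related works}
Gradient tracking with local updates was analyzed without a similarity assumption in \cite{nguyen,huang,kgt}. For a central server, the gain from similarity was shown for quadratics in \cite{scaffold}, and sharp rates for convex and nonconvex losses were obtained recently in \cite{tovmasyan}. Over a network, \cite{sonata,takezawa} exploit similarity with other algorithms, in which the agents solve local subproblems. The work \cite{wang} studies local updates through performance estimation problems, with each $f_i$ strongly convex. These results concern other methods or other settings, and the proof in \cite{wls} is the only one we know of the theorem considered here.

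Our ingredients have precedents. The descent inequality that keeps the negative squared step length, and the use of that term to pay for a gradient error, come from the analysis of PAGE \cite[Lemma~2]{page}. Progress is measured by the values of $f$ at the agents' own iterates in \cite{sonata}, and within a round in \cite{wls}. Potentials whose weights depend on the local step counter appear in \cite{scaffold} and in the proof of \cite[Lemma~3]{wls}. Writing gradient tracking with a correction variable, and merging two disagreement errors into one scaled error, are also known devices \cite{kgt,suda,acs}. What we add is an error measure and a weight for which these ideas close in a single step.

\vspace{0.2cm}
\noindent\emph{Notations.} Vectors carry the Euclidean norm. For $\bX\in\mathbb R^{m\times d}$ with rows $\bx^1,\dots,\bx^m$ we use the \emph{normalized} norm $\|\bX\|^2:=\frac1m\sum_i\|\bx^i\|^2$ and its inner product. The spectral norm of $\bm A\in\mathbb R^{m\times m}$ is $\|\bm A\|_2$, so $\|\bm A\bX\|\le\|\bm A\|_2\|\bX\|$. We put $\bJ:=\frac1m\bm 1\bm 1^T$ and $\oX:=\bJ\bX$. Every row of $\oX$ equals the average $\ox$.

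\section{Preliminaries: DGT with local updates}
Agent $i$ starts from any $\bx^i_{0,0}$ and sets $\by^i_{0,0}=\nabla f_i(\bx^i_{0,0})$. In round $r\ge0$ it first computes, for $k=0,\dots,K-1$,
\begin{equation}\label{alg-local}
\bx^i_{r,k+1}=\bx^i_{r,k}-\eta\by^i_{r,k},\qquad
\by^i_{r,k+1}=\by^i_{r,k}+\nabla f_i(\bx^i_{r,k+1})-\nabla f_i(\bx^i_{r,k}).
\end{equation}
It then takes one more step and mixes with its neighbors:
\begin{equation}\label{alg-comm}
\bx^i_{r+1,0}=\sum_jw_{ij}\big(\bx^j_{r,K}-\eta\by^j_{r,K}\big),\qquad
\by^i_{r+1,0}=\sum_jw_{ij}\big(\by^j_{r,K}+\nabla f_j(\bx^j_{r+1,0})-\nabla f_j(\bx^j_{r,K})\big).
\end{equation}
The weight $w_{ij}$ is zero when $i\ne j$ are not neighbors. All our assumptions are those of \cite{wls}.

\begin{assumption}\label{sm}
The gradient $\nabla f$ is $L$-Lipschitz.
\end{assumption}

\begin{assumption}\label{mix}
The matrix $\bW=[w_{ij}]$ satisfies $\bW\bm1=\bm1$, $\bm1^T\bW=\bm1^T$ and $\rho:=\|\bW-\bJ\|_2<1$.
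\end{assumption}

\begin{assumption}\label{sim}
Each $f_i$ is $C^1$, and $\nabla f_i-\nabla f$ is $\delta$-Lipschitz.
\end{assumption}

Throughout, $N:=K+1$ is the number of gradient steps in a round, $p:=1-\rho$, and $f^\star$ is the minimum value of $f$.

\section{Main results}
We state the strongly convex result first, compare it with \cite{wls}, and then state the PL version.

\subsection{Local DGT under strong convexity}

\begin{assumption}\label{scv}
The average loss $f$ is $\mu$-strongly convex, with $\mu>0$.
\end{assumption}

Let $\ox^r:=\frac1m\sum_i\bx^i_{r,0}$. The optimality measure of \cite{wls}, for geometric weights of ratio $z>1$, is
\begin{equation}\label{PR}
P^R:=\mu\big(f(\ox^{R+1})-f^\star\big)+\frac{\sum_{r=0}^Rz^rG_r}{\sum_{r=0}^Rz^r},
\qquad
G_r:=\frac1{mN}\sum_{i=1}^m\sum_{k=0}^K\|\nabla f(\bx^i_{r,k})\|^2 .
\end{equation}
The initialization enters our bounds through $V_0$, the initial value of the potential \eqref{potential}. If all agents start at one point $\bx_0$, as in the proof in \cite{wls}, then
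\[
V_0\le f(\bx_0)-f^\star+\frac1{4\mu m}\sum_{i=1}^m\|\nabla f_i(\bx_0)-\nabla f(\bx_0)\|^2 .
\]

\begin{theorem}[Strong convexity]\label{th1}
Let Assumptions~\ref{sm}--\ref{scv} hold, let $K\ge0$, and put
\[
\Lambda:=\frac{\delta+\mu}{1-\rho}+\frac{\rho(\delta+L)}{(1-\rho)^2}.
\]
If $0<\eta\le\min\{\frac1{2L},\frac1{88N\Lambda}\}$ and $1<z\le1+\frac{N\eta\mu}2$, then local DGT satisfies, for all $R\ge0$,
\begin{equation}\label{general}
f(\ox^R)-f^\star\le V_0\,z^{-R},\qquad P^R\le\frac{4V_0}{N\eta}\,z^{-R}.
\end{equation}
In particular, for $\eta=\frac1{88(L+N\Lambda)}$ and $z=1+\frac{N\eta\mu}{2}$,
\begin{equation}\label{rate}
P^R\le\frac{4V_0}{N\eta}\exp\Big[-\frac1{177}\cdot\frac{(K+1)\mu R}{L+(K+1)\Lambda}\Big],
\end{equation}
and $f(\ox^R)-f^\star\le\varepsilon$ as soon as
\begin{equation}\label{complexity}
R\ge177\Big(\frac L{\mu(K+1)}+\frac\Lambda\mu\Big)\log\frac{V_0}\varepsilon .
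\end{equation}
\end{theorem}

The proof is in Section~\ref{proofs}.

\subsection{Comparison to existing works}\label{compare}
\noindent\textbf{The statement.} The bound \eqref{complexity} is the communication complexity of \cite[Theorem~1]{wls}, and our step size obeys the restrictions listed there. The weights chosen in \cite{wls} have ratio $z=(1-N\eta\mu/8)^{-1}$, which \eqref{general} covers because $N\eta\mu\le1/88$. The rate for $P^R$ is displayed there as $\mathcal O(\exp[-\frac{(K+1)\mu R}{L+K\Lambda}])$. For $K\ge1$ we have $K+1\le2K$, so \eqref{rate} is this rate with an absolute constant in the exponent. The proof in \cite{wls} produces such a constant as well.

\begin{remark}\label{rem}
The constant in the exponent cannot be taken to be $1$, and for $K=0$ the denominator $L+K\Lambda$ has to be read as $L+(K+1)\Lambda$. A two-agent example in Appendix~\ref{example} shows both. Neither point affects the communication complexity stated in \cite{wls}.
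\end{remark}

\noindent\textbf{The proof.} A step along $\by$ lowers $f$ by an extra $\frac\eta2(1-L\eta)\|\by\|^2$. This term is discarded in \cite[Lemma~2]{wls}. The motion of the agents must then be bounded by gradients and errors, and the errors in turn by the motion, which is what couples the recursions. We keep the term. The network error grows only in proportion to the step length, so the term pays for that growth at once. We therefore never estimate how far an agent travels in a round, and we need no counterpart of the drift bounds \cite[Lemmas~1, 5 and~7]{wls}. The slowly increasing sequences and the tuning lemma of \cite{unified} used there are not needed either.

\subsection{Generalization to PL objectives}

\begin{assumption}\label{pl}
For some $\beta\ge0$ and $\mu>0$, the function $f+\frac\beta2\|\cdot\|^2$ is convex, and $\|\nabla f(\bx)\|^2\ge2\mu(f(\bx)-f^\star)$ for all $\bx$.
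\end{assumption}

\begin{theorem}[The PL condition]\label{th2}
Theorem~\ref{th1} remains true if Assumption~\ref{scv} is replaced by Assumption~\ref{pl} and $\Lambda$ is replaced by
\begin{equation}\label{Lambda}
\Lambda:=\frac{\delta+\beta+\mu}{1-\rho}+\frac{\rho(\delta+\beta+L)}{(1-\rho)^2}=\frac\mu p+\frac{\delta+\beta+\rho L}{p^2}.
\end{equation}
\end{theorem}

This is \cite[Theorem~2]{wls}, read as in Section~\ref{compare}. A $\mu$-strongly convex function satisfies Assumption~\ref{pl} with $\beta=0$, so Theorem~\ref{th1} is a special case and one proof serves for both.

\section{Proof of the theorems}\label{proofs}
Stack the agents' variables as the rows of $\bX_{r,k}$ and $\bY_{r,k}$. Let $\gF(\bX)$ and $\gf(\bX)$ have rows $\nabla f_i(\bx^i)$ and $\nabla f(\bx^i)$, and put $\bH:=\gF-\gf$. Then $\bH$ is $\delta$-Lipschitz, $\gF$ is $(L+\delta)$-Lipschitz, and $\bJ\bH(\oX)=\bm0$ for every $\bX$.

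By \eqref{alg-local}, the correction $\bC_r:=\bY_{r,k}-\gF(\bX_{r,k})$ does not depend on $k$. A round therefore consists of $N$ \emph{local steps}
\begin{equation}\label{local}
\bX_{r,k+1}=\bX_{r,k}-\eta\bY_{r,k},\qquad\bY_{r,k}=\gF(\bX_{r,k})+\bC_r\qquad(0\le k\le K),
\end{equation}
the last of which defines $\bX_{r,N}$, followed by one \emph{communication step}
\begin{equation}\label{comm}
\bX_{r+1,0}=\bW\bX_{r,N},\qquad\bC_{r+1}=\bW\bC_r+(\bW-\bI)\gF(\bX_{r+1,0}).
\end{equation}
Since $\bC_0=\bm0$ and $\bJ\bW=\bJ$, we have $\bJ\bC_r=\bm0$ for all $r$.

Set $M:=4p\Lambda$, with $\Lambda$ from \eqref{Lambda}. This choice and the step size condition give
\begin{equation}\label{params}
\mu\le\frac M4,\qquad\delta+\beta+\rho L\le\frac{pM}4,\qquad\eta L\le\frac12,\qquad11\,\eta M\le\frac p{2N}.
\end{equation}
Define the mean optimality gap and the \emph{network error} by
\[
\Phi(\bX):=\frac1m\sum_{i=1}^mf(\bx^i)-f^\star,\qquad
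v_{r,k}:=\|\bX_{r,k}-\oX_{r,k}\|+\frac1M\|\bC_r+\bH(\oX_{r,k})\| .
\]
The second term of $v_{r,k}$ compares $\bC_r$ with the ideal correction $-\bH(\oX_{r,k})$, which would turn each $\nabla f_i$ into $\nabla f$ at the current average. Our potential is
\begin{equation}\label{potential}
V_{r,k}:=\Phi(\bX_{r,k})+a_k\,v_{r,k}^2,\qquad a_k:=M\Big(1-\frac{pk}{2N}\Big)\qquad(0\le k\le N).
\end{equation}
It is nonnegative, and we write $V_r:=V_{r,0}$.

The first lemma says that the network error bounds the error in the search direction, grows at most in proportion to the step length, and contracts when the agents communicate.

\begin{lemma}\label{lem1}
In the setting of Theorem~\ref{th2}, for all $r\ge0$ and $0\le k\le K$,
\begin{align}
\|\bY_{r,k}-\gf(\bX_{r,k})\|&\le Mv_{r,k},\label{v1}\\
v_{r,k+1}&\le v_{r,k}+\tfrac54\eta\|\bY_{r,k}\|,\label{v2}\\
v_{r+1,0}&\le\big(1-\tfrac p2\big)v_{r,N}.\label{v3}
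\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{pf1}.
\end{proof}

This explains the weight $a_k$. Each local step uses up an amount of order $\eta M^2$ of it, and the contraction \eqref{v3} lets us restore $pM/2$ once per round. The last condition in \eqref{params} balances the two.

\begin{lemma}\label{lem2}
In the setting of Theorem~\ref{th2}, for all $r\ge0$ and $0\le k\le K$,
\begin{align}
V_{r,k+1}&\le V_{r,k}-\frac\eta2\Big(\|\gf(\bX_{r,k})\|^2+M^2v_{r,k}^2\Big),\label{V1}\\
V_{r+1}&\le V_{r,N}.\label{V2}
\end{align}
Moreover, $f(\ox^r)-f^\star\le V_r$.
\end{lemma}
\begin{proof}
See Appendix~\ref{pf2}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th1} and~\ref{th2}]
By Lemma~\ref{lem2} the potential never increases. Together with the PL condition and $\mu a_k\le M^2$, this gives
\[
\mu V_{r+1}\le\mu V_{r,k}\le\tfrac12\|\gf(\bX_{r,k})\|^2+M^2v_{r,k}^2 .
\]
So the decrease in \eqref{V1} is at least $\frac{\eta\mu}2V_{r+1}+\frac\eta4\|\gf(\bX_{r,k})\|^2$. Summing over the $N$ local steps and using \eqref{V2} and $z\le1+\frac{N\eta\mu}2$, we get
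\[
zV_{r+1}+\frac{N\eta}4G_r\le V_r .
\]
Multiply by $z^r$ and sum over $r$:
\[
z^{R+1}V_{R+1}+\frac{N\eta}4\sum_{r=0}^Rz^rG_r\le V_0 .
\]
As $f(\ox^r)-f^\star\le V_r$, the first bound in \eqref{general} follows. Since $\sum_{r=0}^Rz^r\ge z^R$ and $\mu\le\frac4{N\eta}$, so does the second:
\[
P^R\le\mu V_{R+1}+z^{-R}\sum_{r=0}^Rz^rG_r\le\frac{4V_0}{N\eta}z^{-R}.
\]
Finally, let $\kappa:=\frac L{\mu N}+\frac\Lambda\mu\ge1$. The particular choice of $\eta$ and $z$ gives $z=1+\frac1{176\kappa}$, hence $\log z\ge\frac1{176\kappa+1}\ge\frac1{177\kappa}$. This turns \eqref{general} into \eqref{rate} and \eqref{complexity}.
\end{proof}

\section{Conclusions}
The communication complexity of local DGT follows from the monotonicity of the single potential \eqref{potential}. The proof also shows why local updates help. A local step involves $L$ only through $\eta L\le\frac12$, whatever the value of $K$, and a communication step involves $L$ only after multiplication by $\rho$. Since each communication is treated on its own, the theorems remain valid when $\bW$ changes from round to round, provided each matrix has unit row and column sums and $\|\bW-\bJ\|_2\le\rho$.

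\section{Appendix}

\subsection{Proof of Lemma~\ref{lem1}}\label{pf1}
We drop the indices and mark quantities after the step with $+$. Write $s:=\|\bX-\oX\|$ and $\bU:=\bC+\bH(\oX)$, so that $v=s+\|\bU\|/M$. By \eqref{params}, $\delta\le M/4$.

\emph{Local step.} The matrix $\bY-\gf(\bX)=\bU+\bH(\bX)-\bH(\oX)$ has norm at most $\|\bU\|+\delta s\le Mv$, which is \eqref{v1}. The step \eqref{local} leaves $\bC$ fixed, and $\bI-\bJ$ and $\bJ$ are orthogonal projections. Hence $s^+\le s+\eta\|\bY\|$ and $\|\bU^+\|\le\|\bU\|+\delta\eta\|\bY\|$, which gives \eqref{v2}.

\emph{Communication step.} The step \eqref{comm} leaves $\oX$ fixed, and $\bX^+-\oX=(\bW-\bJ)(\bX-\oX)$. Thus $s^+\le\rho s$. The rows of $\gf(\oX)$ are equal, so $(\bW-\bI)\bH(\oX)=(\bW-\bI)\gF(\oX)$, and \eqref{comm} becomes
\[
\bU^+=\bW\bU+(\bW-\bI)\big(\gF(\bX^+)-\gF(\oX)\big).
\]
Since $\bJ\bU=\bm0$, we have $\|\bW\bU\|\le\rho\|\bU\|$. Also $\|\bW-\bI\|_2\le\|\bW-\bJ\|_2+\|\bI-\bJ\|_2\le2$. Therefore
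\[
\|\bU^+\|\le\rho\|\bU\|+2(L+\delta)\rho s\le\rho\|\bU\|+\tfrac p2Ms,
\]
by \eqref{params}. It follows that $v^+\le\rho v+\frac p2s\le(1-\frac p2)v$, which is \eqref{v3}.\qed

\subsection{Proof of Lemma~\ref{lem2}}\label{pf2}
We keep the notation of the previous proof.

\emph{Local step.} Smoothness of $f$, applied to each row, gives
\begin{align*}
\Phi(\bX^+)&\le\Phi(\bX)-\eta\langle\gf(\bX),\bY\rangle+\tfrac{L\eta^2}2\|\bY\|^2\\
&=\Phi(\bX)-\tfrac\eta2\|\gf(\bX)\|^2+\tfrac\eta2\|\bY-\gf(\bX)\|^2-\tfrac\eta2(1-L\eta)\|\bY\|^2\\
&\le\Phi(\bX)-\tfrac\eta2\|\gf(\bX)\|^2+\tfrac\eta2M^2v^2-\tfrac\eta4\|\bY\|^2,
\end{align*}
where the last line uses \eqref{v1} and $\eta L\le\frac12$. Next, square \eqref{v2} using $(b+c)^2\le(1+\theta)b^2+(1+\frac1\theta)c^2$ with $\theta=10\eta M$. As $0<a_{k+1}\le M$,
\begin{align*}
a_{k+1}(v^+)^2&\le\big(a_{k+1}+10\eta M^2\big)v^2+\tfrac{25}{16}\big(\eta M+\tfrac1{10}\big)\eta\|\bY\|^2\\
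&\le\big(a_k-\eta M^2\big)v^2+\tfrac\eta4\|\bY\|^2 .
\end{align*}
Here we used \eqref{params} twice. It gives $a_k-a_{k+1}=\frac{pM}{2N}\ge11\eta M^2$. It also gives $\eta M\le\frac1{22}$, and $\frac{25}{16}(\frac1{22}+\frac1{10})=\frac5{22}<\frac14$. When the two displays are added, the terms in $\|\bY\|^2$ cancel and \eqref{V1} remains.

\emph{Communication step.} Weak convexity and smoothness give
\[
-\tfrac\beta2\|\bx^i-\ox\|^2\le f(\bx^i)-f(\ox)-\langle\nabla f(\ox),\bx^i-\ox\rangle\le\tfrac L2\|\bx^i-\ox\|^2 .
\]
The linear terms average to zero, so for every $\bX$,
\begin{equation}\label{sandwich}
-\tfrac\beta2s^2\le\Phi(\bX)-\Phi(\oX)\le\tfrac L2s^2 .
\end{equation}
Communication preserves $\oX$ and has $s^+\le\rho s$. Hence, by \eqref{sandwich}, \eqref{params} and $s\le v$,
\[
\Phi(\bX^+)\le\Phi(\bX)+\tfrac12(\beta+\rho^2L)s^2\le\Phi(\bX)+\tfrac p8Mv^2 .
\]
Combining this with \eqref{v3} and $\frac p8+(1-\frac p2)^2\le1-\frac p2$ yields
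\[
V_{r+1}=\Phi(\bX^+)+M(v^+)^2\le\Phi(\bX)+M\big(1-\tfrac p2\big)v^2=V_{r,N},
\]
which is \eqref{V2}. Finally, \eqref{sandwich} and $\beta\le M$ give $f(\ox^r)-f^\star=\Phi(\oX_{r,0})\le V_r$.\qed

\subsection{The example for Remark~\ref{rem}}\label{example}
This example is not used in the proof of the theorems. Take $m=2$, $d=1$, $f_1(x)=\frac12x^2-x$ and $f_2(x)=\frac12x^2+x$, and start both agents at $1$. Let $\bW=(1+\rho)\bJ-\rho\bI$ with $\frac12\le\rho<1$. The same matrix is used for a stochastic lower bound in \cite{acs}. Here $L=\mu=1$, $\delta=0$ and $\Lambda=p^{-2}$.

Fix any $\eta>0$ and put $\gamma:=1-(1-\eta)^N$. A local step multiplies $\bY$ by $1-\eta$, so $\bX_{r,N}=\bX_{r,0}-\gamma\bY_{r,0}$. As $\bJ\bY_{r,0}=\bJ\bX_{r,0}$, the average is $\ox^r=(1-\gamma)^r$. The half-differences $\xi_r:=\frac12(x^1_{r,0}-x^2_{r,0})$ and $\psi_r:=\frac12(y^1_{r,0}-y^2_{r,0})$ obey
\[
\xi_{r+1}=-\rho(\xi_r-\gamma\psi_r),\qquad\psi_{r+1}=-\rho(\psi_r+\xi_{r+1}-\xi_r),\qquad\xi_0=0,\quad\psi_0=-1 .
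\]
Eliminating $\psi_r$ gives a linear recurrence for $\xi_r$ with characteristic polynomial $\chi(t)=(t+\rho)^2+\gamma\rho^2(t-1)$.

If $\gamma>\frac{p^2}{2\rho^2}$, then $\chi(-1)<0$, so $\chi$ has roots $t_1<-1<t_2$. From $\xi_{r+1}-t_2\xi_r=-\rho\gamma\,t_1^r$ we see that $|\xi_r|$ grows exponentially along a subsequence. Then $P^R\ge\frac{\xi_R^2}{N(R+1)}$ is unbounded. Otherwise,
\[
P^R\ge\tfrac12(1-\gamma)^{2(R+1)}\ge\tfrac12\Big(1-\frac{p^2}{2\rho^2}\Big)^{2(R+1)} .
\]
So no step size achieves a decay exponent per round above $-2\log(1-\frac{p^2}{2\rho^2})$, which is $(1+o(1))p^2$ as $p\to0$. On the other hand,
\[
\frac{(K+1)\mu}{L+K\Lambda}=\frac{K+1}{K+p^2}\,p^2 .
\]
The ratio of the latter to the former tends to $\frac{K+1}K>1$ if $K\ge1$, and to infinity if $K=0$. This proves both claims of Remark~\ref{rem}.

\end{document}
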